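# Weighted ℓ₁ Minimization Attains the ℓ₀ Limit for Integer Matrices and Generic Signals Measured to High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted $\ell_1$ minimization is meant to close the gap between $\ell_1$ and $\ell_0$ minimization, and the difficulty lies in computing good weights. We close this gap in polynomial time when the matrix has integer entries, the nonzero values of the signal are generic, and the measurements are very accurate. Let the entries of the matrix be bounded by $H$. Let the signal have at most $k$ nonzero values, on any support, drawn independently from densities bounded by $\rho$. Suppose that each measurement is known to within $\epsilon$. Then, with probability at least

$$1-(8kH)^{(k+1)^2}\rho\,\epsilon,$$

our algorithm finds weights for which weighted $\ell_1$ minimization recovers the signal if and only if $\ell_0$ minimization does. In this setting the bound $\delta_{k+1}<1$ on the Restricted Isometry Constant (RIC) is sufficient, so $k+1$ measurements are enough for every full spark integer matrix.

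A second scheme needs no assumption on the values, but uses a designed matrix. From $2k$ explicit measurements it recovers, in polynomial time, every signal that is $k$-sparse in some integer dictionary with entries bounded by $H$, without knowing the dictionary. Both schemes use lattice reduction and require polynomially many correct bits in each measurement.

**Keywords:** Compressed sensing, weighted $\ell_1$ minimization, restricted isometry constant, lattice reduction.

## 1 Introduction

Linear measurements usually determine a sparse signal long before any known efficient method can find it. Reweighting the $\ell_1$ norm [4] is a popular way to narrow this gap. The purpose of this paper is to identify a setting, covering all integer matrices and all supports, in which efficiently computable weights remove the gap altogether.

**(a) Weighted $\ell_1$ minimization and RIC bounds.** Let $\Phi$ be an $m\times n$ matrix with columns $\phi_j$, and let $b=\Phi x$ with $\|x\|_0\le k$. We compare the problems

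$$\min\ \|z\|_0\quad\text{s.t.}\quad \Phi z=b \tag{1}$$

and, for weights $w\ge0$,

$$\min\ \sum_j w_j|z_j|\quad\text{s.t.}\quad \Phi z=b. \tag{2}$$

The RIC $\delta_s$ is the least $\delta$ with $\big|\|\Phi z\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $s$-sparse $z$. We allow $\Phi$ to be multiplied by a scalar first, so $\delta_s<1$ means exactly that any $s$ columns are linearly independent. A matrix has *full spark* if this holds for $s=m$.

For equal weights, Cai and Zhang [2] proved that $\delta_{tk}<\sqrt{(t-1)/t}$ guarantees recovery, and that this is sharp for $t\ge4/3$. Zhou, Xiu, Wang, Kong and Qi [31] chose weights from the null space of $\Phi$ and relaxed the condition to

$$\delta_{tk}<\sqrt{\frac{t-1}{t-1+\omega^2}},\qquad t>1. \tag{3}$$

As $\omega\to0$, this approaches the ideal condition $\delta_{tk}<1$. However, the admissible $\omega$ depends on $\Phi$ and need not be small, and the weights come from a combinatorial problem. Their work thus raises the question of whether efficiently computable weights can reach the ideal condition.

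**(b) Recovery without a small RIC.** Some assumption is needed, since (1) is NP-hard [25] and hard to approximate even for $0/1$ matrices [9]. See [22] for a conditional barrier in terms of the restricted condition number.

For Gaussian matrices and random values, reweighting improves the $\ell_1$ threshold [18]. For certain ill-conditioned Gaussian designs, a computable rescaling succeeds with about $k^2\log n$ rows [17]. For arbitrary matrices and random supports, Chandrasekaran, Meka and Stavropoulos [5] obtain small prediction error with a number of rows polynomial in $k$, $\log n$ and the double logarithm of a condition number.

On the other hand, $k+1$ measurements determine almost every $k$-sparse signal [30]. Spatially coupled matrices approach this rate efficiently [7, 19]. For matrices with independent identically distributed entries, message passing stops strictly short of it [19], and the region in between is commonly regarded as hard.

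**(c) Weights from integer null vectors.** Let $S$ be the support of $x$. If $\Phi$ is integral, the null space of $\Phi_S^\top$ is spanned by integer vectors of controlled size. Each of them is an integer relation among the entries of $b$. If the values of $x$ are generic, then $b$ has no other relations of comparable size. Lattice reduction can therefore find a basis $\mathcal Y$ of this null space without knowing $S$, and we set

$$w_j:=\sum_{y\in\mathcal Y}|y^\top\phi_j|. \tag{4}$$

Our main result, Theorem 3.2, says that with these weights (2) recovers $x$ exactly when (1) does. For values with bounded densities, the precision required is $O(k^2\log(2kH))$ bits, independently of $m$ and $n$. With generic values and polynomially many correct bits, we obtain polynomial-time recovery in the following cases:

- every integer matrix with $\delta_{k+1}<1$ (Theorem 3.2);
- random $\pm1$ matrices with $k+O(\log n)$ rows (Corollary 3.3);
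- any $k+1$ Fourier coefficients of a signal of prime length (Theorem 3.4).

In the same setting, an unknown integer matrix with $\delta_{2k}<1$ can itself be learned, up to order and scaling of its columns, from signals on $O((n/k)\log n)$ random supports (Corollary 3.5).

Theorem 4.3 removes the assumption on the values when the matrix may be designed. One matrix with $2k$ rows and one polynomial-time decoder serve all subspaces spanned by $k$ integer vectors with entries bounded by $H$. The general theories of unions of subspaces [23] and of universal compressed sensing [16] show that few measurements determine such signals, but give no efficient decoder.

**(d) Sources and limits of the method.** The tools are classical. Integer relations are found by lattice reduction [15, 21]. Nguyen and Stern [26] recover a hidden integer lattice from one random vector in it by computing its orthogonal lattice, and this is the closest precedent for our first step. Our union bound follows Frieze [10]. Locating a support through the annihilator of its span underlies MUSIC (see [6]) and the decoder of Metzner and Kapturowski [24], which need $k$ independent measurement vectors. Here the digits of a single vector play that role. Gamarnik, Kızıldağ and Zadik [13, 14] apply lattice methods to regression with a random matrix and coefficients from a known discrete set. In Theorem 3.2 the matrix is discrete and arbitrary, and the values are continuous. To our knowledge the recovery statements above are new.

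Our results tolerate only exponentially small noise. They say nothing about a fixed signal-to-noise ratio or about unrounded Gaussian matrices. Unlike (3), Theorem 3.2 uses weights that depend on the data, and it does not cover every signal.

Section 2 collects the preliminary lemmas. Section 3 proves the main result and its consequences. Section 4 treats arbitrary signals, Section 5 examines the precision requirement, and Section 6 concludes.

## 2 Generic Signals and Integer Null Vectors

The *height* of an integer matrix is the largest absolute value of its entries. Bounds on heights are positive integers, and $1\le k\le n$. We write $V_J$ for the span of $\{\phi_j:j\in J\}$. Algorithms receive rational input, and polynomial time refers to its binary length.

**Definition 2.1** *Let $Q$ be a positive integer and $\epsilon>0$. A vector $x\in\mathbb R^n$ is $(Q,\epsilon)$-generic if $|c^\top x|>Q\epsilon$ for every nonzero $c\in\mathbb Z^n$ with $\operatorname{supp}(c)\subseteq\operatorname{supp}(x)$ and $\|c\|_\infty\le Q$.*

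**Example 2.2** *Take the matrix of [31, Example 2.2], multiplied by 10, and a signal with $\theta\neq0$:*

$$\Phi=\begin{pmatrix}8&0&3\\0&8&3\end{pmatrix},\qquad x=(0,0,\theta)^\top.$$

Unweighted $\ell_1$ minimization returns $(3\theta/8,3\theta/8,0)^\top$. The data $b=(3\theta,3\theta)^\top$ satisfy the relation $y=(1,-1)^\top$. Formula (4) gives $w=(8,8,0)^\top$, and (2) returns $x$.

Let $x$ be a random vector that vanishes outside a fixed set $S$. We say that $x$ has *$B$ random bits at resolution $\epsilon$* if, for each $i\in S$ and conditionally on the earlier entries, $x_i$ falls in any closed interval of length $\epsilon$ with probability at most $2^{-B}$. Independent values with densities bounded by $\rho$ satisfy this with $2^{-B}=\rho\epsilon$. Independent uniform values in $\{1,\dots,2^B\}$ satisfy it with $\epsilon=1/2$.

**Lemma 2.3** *Let $|S|\le k$, and let $x$ have $B$ random bits at resolution $\epsilon$. With probability at least $1-(3Q)^{k+1}2^{-B}$, the vector $x$ has support $S$ and is $(Q,\epsilon)$-generic.*

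**Proof.** Fix a nonzero integer vector $c$ supported in $S$, and let $c_i$ be its last nonzero entry. Given the earlier entries of $x$, the inequality $|c^\top x|\le Q\epsilon$ confines $x_i$ to an interval of length at most $2Q\epsilon$. This has probability at most $2Q\,2^{-B}$. There are at most $(2Q+1)^k$ choices of $c$ with $\|c\|_\infty\le Q$. They include the unit vectors, which gives the claim about the support. □

**Lemma 2.4** *Let $M$ be a real or complex matrix of rank $r$. The space $\{y:M^\top y=0\}$ is spanned by vectors with at most $r+1$ nonzero entries, each of which is an $r\times r$ minor of $M$ up to sign. If $M$ is integral of height at most $H$ and $r\le k$, these vectors are integral and satisfy $\|y\|_1\le(k+1)!\,H^k$.*

**Proof.** Choose a nonsingular $r\times r$ submatrix, with row set $I$ (the empty minor is 1). For each $i\notin I$, Cramer's rule gives a null vector of the stated form, supported in $I\cup\{i\}$ and nonzero at $i$. These vectors form a basis. In the integral case each minor is at most $r!\,H^r$ in absolute value. □

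We use the following theorem of Lenstra, Lenstra and Lovász [21, (1.6) and (1.26)]. Given a rational basis of a lattice of rank $d$, one can compute in polynomial time a basis $\beta_1,\dots,\beta_d$ whose Gram–Schmidt vectors $\beta_i^*$ satisfy

$$\|\beta_j\|\le2^{(d-1)/2}\|\beta_i^*\|\qquad(j\le i). \tag{5}$$

**Lemma 2.5** *Given $M\in\mathbb Q^{p\times d}$ with $p\le d$, and positive rationals $\tau$ and $Y$, one can compute in polynomial time a set $\mathcal R(M,\tau,Y)$ of at most $d$ nonzero vectors in $\mathbb Z^d$ with the following properties.*

*(i) Every member $y$ satisfies $\|y\|_1\le2^dY$ and $\|My\|_\infty\le2^dY\tau$.*

*(ii) Every $y\in\mathbb Z^d$ with $\|y\|_1\le Y$ and $\|My\|_\infty\le Y\tau$ lies in the span of the members.*

**Proof.** Compute a basis $\beta_j=(y_j,My_j/\tau)$ satisfying (5) for the lattice $\{(y,My/\tau):y\in\mathbb Z^d\}$. Keep those $y_j$ that satisfy (i).

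Let $y\ne0$ be as in (ii). Its lattice vector has length at most $\sqrt{d+1}\,Y$. Expand that vector in the basis, and let $i$ be the last index with a nonzero coefficient. This coefficient is an integer, so $\|\beta_i^*\|\le\sqrt{d+1}\,Y$. For $j\le i$, (5) gives

$$\max\{\|y_j\|_1,\ \|My_j\|_\infty/\tau\}\le\sqrt d\,\|\beta_j\|\le2^{(d-1)/2}\sqrt{d(d+1)}\,Y\le2^dY.$$

Hence $y_1,\dots,y_i$ were all kept. □

## 3 The RIC Bound $\delta_{k+1}<1$

### 3.1 The Algorithm and Its Analysis

Throughout this subsection $\Phi$ is an integer matrix of height at most $H$ with no zero column. We are given a rational vector $\tilde b$ with $\|\tilde b-\Phi x\|_\infty\le\epsilon$. The error may depend on $x$ in any way. Put

$$Y:=(k+1)!\,H^k,\qquad Q:=2^{k+2}HY. \tag{6}$$

For a set $R$ of rows, $\mathcal R_R$ denotes $\mathcal R(\tilde b_R^\top,\epsilon,Y)$, with its members padded by zeros to length $m$.

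**Table 1: Computation of the weights.**

| Step | Operation |
|---|---|
| 0 | Set $I=\emptyset$ and $\mathcal Y=\emptyset$. |
| 1 | For $r=1,\dots,m$, compute $\mathcal R_{I\cup\{r\}}$. If it is empty, add $r$ to $I$. Otherwise add one of its members to $\mathcal Y$. Report failure as soon as $\lvert I\rvert>k$. |
| 2 | Define $w$ by (4) and put $T=\{j:w_j=0\}$. |
| 3 | Choose a maximal independent set of columns indexed by $T$. Output the least squares fit $\hat x$ of $\tilde b$ on these columns. |

The algorithm is deterministic and runs in polynomial time. It reduces at most $m$ lattices, each of rank at most $k+1$.

**Lemma 3.1** *Let $x$ be $(Q,\epsilon)$-generic with support $S$, where $|S|\le k$. Then the algorithm does not fail, and $\mathcal Y$ is a basis of $V_S^\perp$.*

**Proof.** We first show that, whenever $|R|\le k+1$,

$$\operatorname{span}\mathcal R_R=\{y\in V_S^\perp:\operatorname{supp}(y)\subseteq R\}. \tag{7}$$

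By Lemma 2.4, the right side is spanned by integer vectors with $\|y\|_1\le Y$. Each of them satisfies $|y^\top\tilde b|=|y^\top(\tilde b-\Phi x)|\le Y\epsilon$. It therefore lies in the left side by Lemma 2.5(ii).

Conversely, let $y\in\mathcal R_R$ and $c:=\Phi_S^\top y$. Lemma 2.5(i) gives $\|c\|_\infty\le2^{k+1}HY\le Q$ and

$$|c^\top x_S|\le|y^\top\tilde b|+\epsilon\|y\|_1\le2^{k+2}Y\epsilon\le Q\epsilon.$$

Since $c$ is integral and $x$ is generic, $c=0$. This proves (7).

By (7), $\mathcal R_R$ is empty exactly when the rows of $\Phi_S$ indexed by $R$ are independent. By induction, after row $r$ has been processed, $I$ indexes a basis of the span of the first $r$ rows of $\Phi_S$. In particular $|I|\le k$.

A vector added to $\mathcal Y$ at row $r$ has its last nonzero entry at $r$, because the rows in $I$ are independent. Thus $\mathcal Y$ consists of $m-\dim V_S$ independent vectors in $V_S^\perp$. □

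We now state the main result.

**Theorem 3.2** *Let $\Phi\in\mathbb Z^{m\times n}$ have height at most $H$ and no zero column. Let $x$ be $(Q,\epsilon)$-generic, with $Q$ as in (6), and let its support $S$ have at most $k$ elements. Put $b=\Phi x$, and compute $w$, $T$ and $\hat x$ from any rational $\tilde b$ with $\|\tilde b-b\|_\infty\le\epsilon$.*

*(i) We have $T=\{j:\phi_j\in V_S\}$. The supports of the solutions of (1) are exactly the subsets of $T$ whose columns form a basis of $V_S$.*

*(ii) The vector $x$ is the unique solution of (2) if and only if it is the unique solution of (1). Both statements hold exactly when $T=S$ and $\Phi_S$ has independent columns. In that case*

$$\|\hat x-x\|\le\|\tilde b-b\|/\sigma_{\min}(\Phi_S).$$

*(iii) The case described in (ii) occurs whenever $\delta_{k+1}<1$.*

*If $x$ has $B$ random bits at resolution $\epsilon$ on a set of at most $k$ indices, the hypothesis on $x$ holds with probability at least*

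$$1-(8kH)^{(k+1)^2}\,2^{-B}. \tag{8}$$

**Proof.** (i) The description of $T$ follows from Lemma 3.1 and (4).

Suppose that $b\in V_J$ with $|J|\le k$. By Lemma 2.4, $V_J^\perp$ is spanned by integer vectors $y$ with $\|y\|_1\le Y$. For each of them, $c=\Phi_S^\top y$ satisfies $\|c\|_\infty\le Q$ and $c^\top x_S=y^\top b=0$. Genericity gives $c=0$, and hence $V_S\subseteq V_J$.

It follows that every feasible vector of (1) has at least $\dim V_S$ nonzero entries. Equality forces its support to index a basis of $V_S$. Conversely, every basis of $V_S$ chosen from $T$ represents $b$, and by the lower bound it does so with all coefficients nonzero.

(ii) Since $S\subseteq T$, the optimal value of (2) is zero. Its solutions are the feasible vectors supported in $T$. So $x$ is the only one exactly when $\Phi_T$ has independent columns.

By (i), problem (1) has a unique solution exactly when $T$ contains only one basis of $V_S$. Every column indexed by $T$ is nonzero and so belongs to some such basis. Uniqueness therefore again means that $\Phi_T$ has independent columns.

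Since $S\subseteq T$ and $V_T=V_S$, this is equivalent to $T=S$ with $\Phi_S$ of full column rank. The unique solution is then $x$, and the error bound is that of least squares on $S$.

(iii) If any $k+1$ columns are independent, then $\Phi_S$ has full column rank and no other column lies in $V_S$.

Finally, $3Q=6(k+1)!\,(2H)^{k+1}\le(8kH)^{k+1}$, so (8) follows from Lemma 2.3. □

We make three comments on this result.

1. The number $k+1$ is optimal. Suppose that $m=k<n$ and $\|x\|_0=k$. If $\Phi_S$ is singular, $x$ is not a sparsest solution. Otherwise another column can be exchanged into the basis, and $x$ is not the unique sparsest solution.

2. Genericity concerns only the list of nonzero values. On the event in (8), the conclusions hold simultaneously for all matrices of height at most $H$, all placements of the values, and all admissible errors.

3. Very little randomness is needed in absolute terms. Start from arbitrary values and add independent uniform perturbations from an interval of length $\sigma$. Then $2^{-B}=\epsilon/\sigma$, so a small $\sigma$ costs only $\log_2(1/\sigma)$ further bits.

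**Table 2: Sufficient conditions for recovery by (2).**

| Weights | Condition | Signals | Matrix and data |
|---|---|---|---|
| Equal [2] | $\delta_{tk}<\sqrt{(t-1)/t}$ | all | real |
| From the null space of $\Phi$ [31] | (3) | all | real |
| Table 1 | $\delta_{k+1}<1$ | generic | integer matrix, high precision |

### 3.2 Random, Fourier and Unknown Matrices

**Corollary 3.3** *Let $m\ge k$. Let $\Phi$ have independent integer entries bounded by $H$, none of which takes any single value with probability above $\mu$. Let $x$ have $B$ random bits at resolution $\epsilon$ on a fixed set $S$ with $|S|\le k$. Then the case in Theorem 3.2(ii) occurs with probability at least*

$$1-n\mu^{m-k}-(8kH)^{(k+1)^2}2^{-B}.$$

**Proof.** We use an observation of Odlyzko [27]. A vector in a fixed subspace of dimension at most $k$ is determined by a fixed set of at most $k$ of its coordinates. Conditioning on those coordinates of $\phi_j$ and on the other columns gives $\mathbb P(\phi_j\in V_{S\setminus\{j\}})\le\mu^{m-k}$. If none of these $n$ events occurs, then no column is zero, $\Phi_S$ has independent columns, and no other column lies in $V_S$. Now apply Theorem 3.2. □

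For random signs and independent standard Gaussian values, $m=k+\lceil2\log_2n\rceil$ rows and $O(k^2\log(2k)+\log n)$ bits give failure probability $O(1/n)$. Thus, for noiseless data and sign matrices, efficient recovery is possible at every measurement rate above the sparsity rate.

Candès, Romberg and Tao [3] showed that any $2k$ Fourier coefficients determine a $k$-sparse signal of prime length, but their efficient method needs random frequencies. For generic values we can allow arbitrary frequencies. We use Chebotarëv's theorem (see [29]): if $n$ is prime and $\zeta=e^{2\pi\mathrm i/n}$, every square submatrix of $(\zeta^{rj})_{0\le r,j<n}$ is nonsingular.

**Theorem 3.4** *Let $n>k$ be prime, and let $F$ consist of any $k+1$ rows of $(\zeta^{rj})$. Let $x\in\mathbb C^n$ vanish outside a fixed set $S$ with $|S|\le k$. Suppose that each $x_i$ with $i\in S$, given the earlier entries, falls in any closed disc of radius $\epsilon$ with probability at most $2^{-B}$. A deterministic polynomial-time algorithm finds $S$ from any $\tilde b$ with $\|\tilde b-Fx\|_\infty\le\epsilon$, except with probability $2^{Ck^2n^2-B}$. Here $C$ is an absolute constant.*

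**Proof.** Put $b=Fx$, $d=(k+1)n$, $Y=(k+1)!$ and $P=2^dY$. For $a\in\mathbb Z^d$, define $y(a)\in\mathbb C^{k+1}$ by $y(a)_r=\sum_{l=0}^{n-1}a_{rl}\zeta^l$.

From $\tilde b$, compute numbers with rational real and imaginary parts within $2\epsilon$ of the products $\zeta^lb_r$. Identifying $\mathbb C$ with $\mathbb R^2$, we obtain $M\in\mathbb Q^{2\times d}$ with

$$|Ma-y(a)^\top b|\le2\epsilon\|a\|_1. \tag{9}$$

Compute $\mathcal R=\mathcal R(M,2\epsilon,Y)$. Output the indices of the columns annihilated by all $y(a)$ with $a\in\mathcal R$. This test is exact, since an integer combination of $1,\zeta,\dots,\zeta^{n-1}$ vanishes precisely when its coefficients are all equal.

By Lemma 2.4, the null space of $F_S^\top$ is spanned by vectors $y(a)$ with $\|a\|_1\le Y$. By (9) and Lemma 2.5(ii), it is contained in the span of $y(\mathcal R)$.

For the reverse inclusion, each $a\in\mathcal R$ has $\|a\|_1\le P$ and $|y(a)^\top b|\le5P\epsilon$. Fix any $a$ with $\|a\|_1\le P$ and $c:=F_S^\top y(a)\ne0$. The last nonzero entry $c_i$ is an algebraic integer. Its $n-1$ Galois conjugates have modulus at most $P$, and their product is a nonzero integer. Hence $|c_i|\ge P^{-(n-2)}$.

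The inequality $|c^\top x_S|\le5P\epsilon$ therefore confines $x_i$ to a disc of radius $5P^{n-1}\epsilon$. Such a disc is covered by $100P^{2n}$ discs of radius $\epsilon$. A union bound over $a$ gives total probability at most

$$100P^{2n}(3P)^d\,2^{-B}\le2^{Ck^2n^2-B}.$$

Outside this event, $y(\mathcal R)$ spans exactly the null space of $F_S^\top$. The output then indexes the columns in the range of $F_S$, and by Chebotarëv's theorem it equals $S$. □

Steps 0 and 1 of Table 1 never use the matrix. This allows the matrix itself to be learned by intersecting subspaces, as in the uniqueness proof of [1].

**Corollary 3.5** *Let $n\ge2k$, and let $\Phi$ be an unknown integer matrix of height at most $H$ with $\delta_{2k}<1$. Let $x^1,\dots,x^L$ be $k$-sparse and $(Q,\epsilon)$-generic, with $Q$ as in (6). Suppose that for all $j\ne j'$ some support contains $j$ but not $j'$. Then the lines $\mathbb R\phi_j$ can be computed in polynomial time from $k$, $H$, $\epsilon$ and entrywise $\epsilon$-approximations of the vectors $\Phi x^l$.*

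*For independent uniform supports of size $k$, the separation condition fails with probability at most $n^2e^{-Lk/(2n)}$.*

**Proof.** Let $S_l$ be the support of $x^l$. Lemma 3.1 gives each $V_{S_l}$ exactly. Any $2k$ columns are independent. So for sets of size at most $k$ we have $V_J\cap V_{J'}=V_{J\cap J'}$, and $\phi_j\in V_J$ only if $j\in J$.

Call $V_J$ *unexplained* if it is not spanned by those lines already found that it contains. Equivalently, $J$ contains an index not yet found. Start with an unexplained $V_{S_l}$. Intersect it with other $V_{S_{l'}}$ for as long as this gives a smaller unexplained subspace.

Let $V_J$ be the result, and let $j\in J$ be an index not yet found. Every support containing $j$ must contain $J$, so $J=\{j\}$ and we have found a new line. Repeating this $n$ times finds all lines. Each subspace that occurs is some $V_J$, so its reduced echelon basis has polynomial size.

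A uniform support separates a given ordered pair with probability $k(n-k)/(n(n-1))\ge k/(2n)$. A union bound gives the last claim. □

## 4 A Weighting Scheme for All Signals

We now drop genericity. In exchange, the weights are applied to the signal before it is measured.

### 4.1 An Integer Null Space Property

Let $\mathcal U(k,H)$ be the family of subspaces of $\mathbb R^n$ spanned by at most $k$ integer vectors of height at most $H$. Their union contains every signal that is $k$-sparse in an integer dictionary of height at most $H$, whatever the size or coherence of the dictionary. Already for $H=1$, it contains every real vector with at most $k$ distinct entries.

**Definition 4.1** *A matrix has the integer null space property $\mathrm{INSP}(k,H)$ if its null space meets every member of $\mathcal U(k,H)$ only in $0$.*

Part (i) of the next lemma is a rank condenser in the style of [8, 11]. For a number $q$ and a matrix $L$, we write $\|(q,L)\|_1$ for the sum of the absolute values of all their entries.

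**Lemma 4.2** *(i) Let $\Psi\in\mathbb Z^{m\times n}$ have height at most $H_\Psi$ and $\delta_k<1$. For every integer $N>k!\,(nHH_\Psi)^k$, the matrix $\Psi\operatorname{diag}(N,N^2,\dots,N^n)$ has $\mathrm{INSP}(k,H)$.*

*(ii) Let $A\in\mathbb Z^{m\times n}$ have $\mathrm{INSP}(k,H)$ and height at most $H_A$. For each $U\in\mathcal U(k,H)$ there are an integer $q\ne0$ and $L\in\mathbb Z^{n\times m}$ with $LAh=qh$ for all $h\in U$ and*

$$\|(q,L)\|_1\le Y(H,H_A):=(nm+1)\,k!\,(nHH_A)^k.$$

*In particular, $\|h\|_\infty\le Y(H,H_A)\|Ah\|_\infty$ for $h\in U$.*

**Proof.** The case $U=\{0\}$ is trivial. Otherwise let $W\in\mathbb Z^{n\times r}$, with $r\le k$, be a basis matrix of $U$ of height at most $H$.

(i) Put $M(t)=\Psi\operatorname{diag}(t,\dots,t^n)W$. Choose an invertible $R$ such that the last nonzero entries of the columns of $WR$ equal 1 and lie in distinct positions $j_1,\dots,j_r$. Column $i$ of $M(t)R$ is then $t^{j_i}$ times column $j_i$ of $\Psi$, plus terms of lower degree.

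These $r$ columns of $\Psi$ are independent, so some $r\times r$ minor $D(t)$ of $M(t)$ is a nonzero polynomial. Its coefficients are integers of absolute value at most $r!\,(nHH_\Psi)^r<N$. A nonzero integer root must divide the lowest nonzero coefficient. Hence $D(N)\ne0$, and $M(N)$ is injective.

(ii) The matrix $AW$ has a nonsingular $r\times r$ submatrix $C$, with row set $I$ and height at most $nHH_A$. Take $q=\det C$. Let $L$ equal $W\operatorname{adj}(C)$ on the columns indexed by $I$ and zero elsewhere. Then $LAW=qW$. The number $q$ and all entries of $L$ are at most $r!\,(nHH_A)^r$ in absolute value. □

### 4.2 The Decoder

Fix $\Psi$ as in Lemma 4.2(i). Let $A$ be the weighted matrix given there for $H$, using the least admissible $N$, and let $H_A$ be its height. Put

$$d:=nm+1,\qquad Y:=Y(H,H_A),\qquad H':=2^dY\,nHH_A.$$

We measure $x$ by $A$ and by a second integer matrix $G$, of height at most $H_G$. The data are

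$$\tilde u=Ax+e_1,\qquad\tilde v=Gx+e_2,\qquad\|e_1\|_\infty,\ \|e_2\|_\infty\le\epsilon.$$

The decoder forms the linear map $M(q,L):=q\tilde v-GL\tilde u$ on $\mathbb Z^d$ and computes $\mathcal R(M,H_G\epsilon,Y)$. It picks any member with $q\ne0$ and returns $\hat x=L\tilde u/q$.

The first block reveals numbers of which all entries of $x$ are rational combinations, and the second determines suitable coefficients. This is a real analogue of decoders for rank-metric codes, which first find the span of the error values [12, 28]. The coefficients need not be unique, and the proof shows that every admissible choice gives nearly the same signal.

**Theorem 4.3** *The decoder runs in polynomial time and has the following guarantees.*

*(i) Let $G$ be the weighted matrix of Lemma 4.2(i) for $H'$, using the least admissible $N$. For every $U\in\mathcal U(k,H)$, every $x\in U$, every $\epsilon>0$ and all admissible errors,*

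$$\|\hat x-x\|_\infty\le\Lambda\epsilon. \tag{10}$$

*The number $\log\Lambda$ and the binary lengths of $A$ and $G$ are polynomial in $m$, $n$, $\log H$ and $\log H_\Psi$.*

*(ii) Let $0<\eta<1$ and $H_G=\lceil(2^{d+1}Y+1)^d/\eta\rceil$. Let $G$ be a single row of independent uniform entries from $\{1,\dots,H_G\}$. For each fixed $x$ as in (i), with probability at least $1-\eta$, the bound (10) holds for all $\epsilon>0$ and all admissible errors. The polynomial bounds now also involve $\log(1/\eta)$.*

**Proof.** For any pair $(q,L)$, put $h=qx-LAx$. Then $M(q,L)=Gh+qe_2-GLe_1$, so

$$\|M(q,L)-Gh\|_\infty\le H_G\,\epsilon\,\|(q,L)\|_1. \tag{11}$$

The pair from Lemma 4.2(ii) has $h=0$, $q\neq0$ and $\|(q,L)\|_1\le Y$. By (11) and Lemma 2.5(ii), it lies in the span of the computed set. Hence some member of that set has $q\ne0$.

Let $(q,L)$ be the chosen member. Lemma 2.5(i) and (11) give

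$$\|(q,L)\|_1\le2^dY,\qquad\|Gh\|_\infty\le2^{d+1}YH_G\,\epsilon. \tag{12}$$

Suppose that $\|h\|_\infty\le K\|Gh\|_\infty$ for some $K\ge1$. Since $q(\hat x-x)=Le_1-h$ and $|q|\ge1$, (12) then yields (10) with $\Lambda=2^{d+2}KYH_G$. It remains to find $K$.

(i) Let $W$ be an integer matrix of height at most $H$, with at most $k$ columns, that spans $U$. The vector $h$ lies in the range of $(qI-LA)W$. By (12), this integer matrix has height at most $H'$, a bound that does not depend on $G$. Since $G$ has $\mathrm{INSP}(k,H')$, Lemma 4.2(ii) gives $K=Y(H',H_G)$.

(ii) Fix $h\ne0$. Condition on all entries of $G$ except one at which $|h_j|$ is largest. The inequality $|Gh|<\|h\|_\infty/2$ confines that entry to an open interval of length 1, and so has probability at most $1/H_G$. For fixed $x$, at most $(2^{d+1}Y+1)^d$ pairs satisfy $\|(q,L)\|_1\le 2^dY$. Thus $K=2$ works for all of them with probability at least $1-\eta$.

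Each parameter has a logarithm polynomial in $m$, $n$ and the logarithms of the earlier parameters. There are only a fixed number of such definitions, so the size bounds follow. □

For the $k\times n$ Vandermonde matrix $\Psi=(j^{r-1})$, part (i) uses $2k$ measurements and part (ii) uses $k+1$. When $2k\le n$, the count $2k$ is optimal even for ordinary sparse vectors. Indeed, a matrix with fewer rows has a nonzero $2k$-sparse null vector, which is a difference of two $k$-sparse vectors.

## 5 The Precision Requirement

The next result shows that the precision in Theorem 3.2 is tied to a long-standing barrier. It also shows that exponential sensitivity to noise is unavoidable in Theorem 4.3.

**Proposition 5.1** *(i) Suppose that a polynomial-time algorithm finds the set $\{j:\phi_j\in V_S\}$ with probability at least $p$ from exact data, for all $0/1$ matrices and all $k$-sparse signals with $B$ random bits at resolution $1/2$. Then there is a polynomial-time algorithm which, for every $\sigma\in\{0,1\}^k$, finds $\sigma$ with probability at least $p$ from $a$ and $\sigma^\top a$, where $a$ is uniform in $\{1,\dots,2^B\}^k$.*

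*(ii) Let $\Phi$ be any real $m\times n$ matrix with entries bounded by $H_\Phi$. Suppose that some decoder achieves (10) for all $x\in\{0,1\}^n$, all $\epsilon>0$ and all errors of size at most $\epsilon$. Then $2nH_\Phi\Lambda\ge2^{n/m}-1$.*

**Proof.** (i) Let $\mathbf e_i$ be the unit vectors of $\mathbb R^k$, and let $\Phi$ have the $2k$ columns $(\mathbf e_i,0)$ and $(\mathbf e_i,1)$. Place the value $a_i$ on the column $(\mathbf e_i,\sigma_i)$. Then $\Phi x=(a,\sigma^\top a)$. The space $V_S=\{(u,\sigma^\top u):u\in\mathbb R^k\}$ contains no other column. So the output set is $S$, which determines $\sigma$.

(ii) Let $x\ne x'$ be $0/1$ vectors with $\|\Phi x-\Phi x'\|_\infty\le2\epsilon$. The midpoint of the two measurement vectors is admissible data for both signals, so $1\le2\Lambda\epsilon$. The $2^n$ vectors $\Phi x$ are therefore at mutual distance at least $1/\Lambda$ in the maximum norm. They lie in $[-nH_\Phi,nH_\Phi]^m$, so $2^n\le(2nH_\Phi\Lambda+1)^m$. □

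The problem in (i) is random subset sum. The classical polynomial-time algorithm needs weights with about $k^2$ bits [10, 20], and we know of none that works with $k^{2-\gamma}$ bits for a fixed $\gamma>0$. Lowering the exponent 2 in the precision of Theorem 3.2 would give such an algorithm.

## 6 Conclusion

For integer matrices, generic values and measurements of high precision, we have computed in polynomial time weights that make weighted $\ell_1$ minimization exactly as strong as $\ell_0$ minimization. In this setting the condition $\delta_{k+1}<1$ replaces (3). With a designed matrix, $2k$ accurate measurements suffice for all signals that are $k$-sparse in an unknown integer dictionary of bounded height.

Both results use the arithmetic of the matrix. We have not shown that $\delta_{k+1}<1$ suffices for arbitrary real matrices, and the case of unrounded Gaussian matrices with $k+1$ rows remains open.
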